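# Minimax rates for causal effects in Gaussian directed acyclic graphs with equal error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of causal effects from $n$ observations of a Gaussian directed acyclic graph (DAG) on $p$ nodes, with unknown order and equal error variances. We impose no faithfulness, beta-min or gap condition. All direct and total effects, suitably standardized, can be estimated simultaneously at rate $(p^2\log n/n)^{1/4}$ whenever this quantity is small. We prove that this rate is optimal up to logarithmic factors, even for a single effect in a well-conditioned DAG of polylogarithmic degree and depth. Finding the direction of one strong edge therefore takes about $p^2$ observations in the worst case, also for sparse graphs. The average error behaves differently. For well-conditioned DAGs whose in-degree bound $d$ and depth bound $h$ are at least polylogarithmic, the minimax squared Frobenius error is $p\min\{1,h/\sqrt n+hd/n\}$ up to logarithmic factors, provided $d^2\le n$ or $hd^2\le p$. Both rates are attained in polynomial time.

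## 1. Introduction

Directed acyclic graphs (DAGs) are used to predict the effects of interventions from observational data. In a linear Gaussian model the distribution does not in general determine the graph. Under faithfulness it determines a Markov equivalence class, but Robins et al. (2003) showed that this does not yield uniformly consistent estimators of causal effects. If the error variances are equal, the DAG itself is identifiable [Peters and Bühlmann (2014)].

For this case, van de Geer and Bühlmann (2013, Section 5) obtained a rate of convergence when $p$ is at most of order $n/\log n$. They assume an "omega-min" condition, which separates the true order of the variables from the other orders. Later work reduced the sample size to order $\log p$ for sparse graphs, assuming that every nonzero edge weight is bounded away from zero. Such conditions restrict the unknown parameter, and the data cannot rule out the presence of weak edges.

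We ask what can be learned from equality of the variances alone. It turns out that uniformly consistent estimation of causal effects is possible, but that it requires about $p^2$ observations, for sparse as well as for dense graphs. The difficulty is not confined to the weak edges. Many weak edges together can conceal the direction of a long chain of strong ones.

### 1.1. Relation to other work

Loh and Bühlmann (2014) and Aragam, Amini and Zhou (2019) analyze least squares scores under gap conditions. Ghoshal and Honorio (2018) and Chen, Drton and Wang (2019) recover the order by comparing conditional variances. Gao, Tai and Aragam (2022) show that order $d\log(p/d)$ observations are necessary and sufficient for exact recovery with in-degree $d$, when the condition number and the smallest edge weight $\beta_{\min}$ are fixed. Shin et al. (2026) give an efficient procedure in this setting. Daskalakis, Kandiros and Yao (2025) remove the condition number and prove a lower bound of order $\beta_{\min}^{-4}\log p$. That bound concerns recovery of every edge, including the weakest, and leaves open whether strong effects can be estimated.

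Strieder and Drton (2023) construct confidence regions for total effects under equal variances. Zhao (2026) studies honest confidence intervals near Gaussian DAGs with a single weak edge. To our knowledge, minimax rates in growing dimension without a separation condition have not been obtained before.

Our estimators are known procedures or small modifications of them. The lower bounds use priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The new element is to realize such priors on acyclic graphs whose error variances are exactly equal.

## 2. The setting and the estimators

We observe an $n\times p$ matrix $X=(X_1,\dots,X_p)$ satisfying
$$X=XB_0+E. \tag{1}$$
The entries of $E=(\epsilon_1,\dots,\epsilon_p)$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ unknown. The matrix $B_0=(\beta^0_{k,j})$ has columns $\beta_j^0$, and its nonzero entries are the weights of the edges $k\to j$ of a DAG. We also call $B_0$ itself a DAG. The direct effect of $k$ on $j$ is $\beta^0_{k,j}$. The total effect is the entry $\gamma^0_{k,j}$ of $\Gamma_0:=(I-B_0)^{-1}$.

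The rows of $X$ have covariance matrix $\Sigma_0$, with inverse $\Theta_0=(I-B_0)(I-B_0)^T/\sigma^2$. We put $\Sigma_n:=X^TX/n$ and
$$\langle X\beta,X\beta'\rangle:=\beta^T\Sigma_0\beta',\qquad \langle X\beta,X\beta'\rangle_n:=\beta^T\Sigma_n\beta',$$
with norms $\|\cdot\|$ and $\|\cdot\|_n$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ the operator norm. Throughout,
$$\ell:=\log(np),\qquad \delta:=C_0\sqrt{\ell/n},$$
where $C_0$ is the universal constant of Lemma 6.2. The positive constants $c$ and $C$ may change from line to line.

### 2.1. The estimators

Given an order of the variables, we estimate $\beta_j^0$ by least squares regression of $X_j$ on all its predecessors, and we put $\hat\Gamma:=(I-\hat B)^{-1}$. We consider two choices of the order.

The *maximum likelihood estimator* minimizes the total residual sum of squares. It is the equal variance estimator of van de Geer and Bühlmann (2013) without penalty. The *top-down estimator* of Chen, Drton and Wang (2019) repeatedly appends the variable with the smallest residual sum of squares given those already chosen. It runs in polynomial time.

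For $p>n$ we use a sparse version that adds whole layers, as in Gao, Ding and Aragam (2020). Let $\hat\sigma^2:=\min_j\|X_j\|_n^2$ and $\hat S_0:=\emptyset$. In round $i$, regress each $X_j$ with $j\notin\hat S_{i-1}$ on the variables in $\hat S_{i-1}$ by $K$ steps of forward selection, stopping earlier if all of them have been selected. Accept $j$ if the resulting coefficients satisfy
$$\|X_j-X\hat\beta_j\|_n^2\le(1+4\delta)\hat\sigma^2 .$$
Keep these coefficients, and add all accepted nodes to $\hat S_{i-1}$ to form $\hat S_i$. Stop when no node is accepted, and set any remaining columns to zero. We call $\hat B$ the *layered estimator*. It also runs in polynomial time.

### 2.2. Orders and determinants

For $S\subset\{1,\dots,p\}$, define
$$F(S):=\log\det\big((\Sigma_0)_{S,S}/\sigma^2\big).$$
This function is nonnegative, and it vanishes on the initial segments of a true order. Lemma 6.1 gives a stable converse: if $F$ is small on the initial segments of some order, then regression in that order nearly recovers $B_0$. The order itself need not be correct.

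#### 2.2.1. An AR(1)-model between two trees as an example

The following model is the starting point for our lower bounds. Let $q=2^J\ge2$, $g\ge2$ and $0<\theta\le1/(2q)$, and put $v_i:=(1-\theta)^{-2^i}$.

Take a complete binary tree with $q$ leaves, directed toward its root. The leaves are independent with variance $v_0$. A node $Y$ at height $i+1$, with parents $U$ and $V$, satisfies
$$Y=c_iU+c_i'V+\epsilon,\qquad c_i:=\sqrt{v_i-1},\quad c_i':=\sqrt{1-1/v_i},$$
where $\epsilon$ is standard normal. By induction, $Y$ has variance $v_i^2=v_{i+1}$. Computing the conditional distributions shows that the same tree can be generated outward from its root by
$$U=(c_i/v_i)Y+\epsilon',\qquad V=c_i'(Y-c_iU)+\epsilon'', \tag{2}$$
again with independent errors of variance one.

Call this the left tree, and call its root $Y_1$. Continue with the stationary chain
$$Y_{i+1}=bY_i+\epsilon\quad(1\le i<g),\qquad b^2:=1-(1-\theta)^q\ge q\theta/2 .$$
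Finally, generate a right tree outward from $Y_g$ by (2).

A stationary Gaussian chain is reversible. The joint law $P_c$ of this *core* is therefore invariant under the reflection that exchanges left and right. Let $\Theta_c$ be its precision matrix, $B^+$ the DAG just described, and $B^-$ its mirror image. In $B^+$ only the left leaves have an error variance different from one. Hence
$$(I-B^+)(I-B^+)^T=\Theta_c+\theta I_{\rm left},\qquad (I-B^-)(I-B^-)^T=\Theta_c+\theta I_{\rm right}, \tag{3}$$
where $I_{\rm left}$ and $I_{\rm right}$ are the diagonal indicator matrices of the two sets of leaves. The degrees are bounded and all squared weights are at most $2q\theta$, so $\|B^\pm\|_{\rm op}\le C\sqrt{q\theta}$. Edges into leaves have squared weight at most $2\theta$.

Now give $B^+$ and $B^-$ unit error variances. For small $b$, (3) shows that the Kullback–Leibler divergence between the two samples is of order $nq\theta^2\asymp nb^4/q$. The direction of the chain is thus undetectable if $n\ll q$. For $n\gg q$ it can be found by averaging over the leaves. Section 6.6 adds weak edges that make this averaging fail until $n$ is nearly $q^2$.

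## 3. Conditions and main results

The first result needs no condition on $B_0$.

**Theorem 3.1.** *There are universal constants $c,C$ such that the following holds if $\eta:=p\sqrt{\ell/n}\le c$. In every model (1), with probability at least $1-C/n$, the maximum likelihood estimator and the top-down estimator satisfy, for all $j$ and $k$,*
$$\|X(\hat\beta_j-\beta_j^0)\|^2\le C\sigma^2\eta,$$
$$|\hat\beta_{k,j}-\beta^0_{k,j}|^2\le C\sigma^2(\Theta_0)_{k,k}\,\eta,\qquad |\hat\gamma_{k,j}-\gamma^0_{k,j}|^2\le C\sigma^{-2}(\Sigma_0)_{j,j}\,\eta .$$

For the other results we fix $\Lambda>1$. From now on constants may depend on $\Lambda$, except in the proof of Theorem 3.1.

**Condition 3.1.** The singular values of $I-B_0$ lie in $[1/\Lambda,\Lambda]$.

**Condition 3.2.** Each node has at most $d$ parents.

**Condition 3.3.** Each directed path has at most $h$ nodes.

We write $\mathcal B(d,h)$ for the set of DAGs on $p$ nodes that satisfy these conditions. On this set the factors $\sigma^2(\Theta_0)_{k,k}$ and $\sigma^{-2}(\Sigma_0)_{j,j}$ are at most $\Lambda^2$. Our main result is that the rate in Theorem 3.1 cannot be improved there, apart from logarithms.

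**Theorem 3.2.** *Let $\sigma=1$.*

*(a) Suppose $n\ge C$ and $p\ge C\log^4n$. There are a number $b>0$ with*
$$b^2\ge c\min\Big\{1,\frac{p}{\sqrt n\,\log^7n}\Big\}$$
*and two priors on $\mathcal B(C\log^2n,\,C\log^4n)$ with the following properties. Under the first, $\beta^0_{1,2}=\gamma^0_{1,2}=b$ and $\beta^0_{2,1}=\gamma^0_{2,1}=0$. Under the second, the same holds with $1$ and $2$ exchanged. The two marginal laws of $X$ are at total variation distance at most $1/10$.*

*(b) Fix $\varepsilon>0$ and let the constants depend on $\varepsilon$ as well. For $n,p\ge C$, the same statement holds on the bounded in-degree class $\mathcal B(C,\,C\log n)$, with $b^2\ge c\min\{1,p\,n^{-1/2-\varepsilon}\}$.*

**Remark 3.1.** Consequently, every estimator of $\beta^0_{1,2}$ or $\gamma^0_{1,2}$ has error at least $b/2$, with probability at least $0.45$, at some DAG in the class. For the class in (a), the minimax error for one effect is therefore $\min\{1,(p^2/n)^{1/4}\}$ up to logarithmic factors. If $n\log^{14}n\le p^2$, no procedure can reliably orient an edge whose weight is a positive constant. For bounded in-degree the same is true if $n\le p^{2-4\varepsilon}$.

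We now turn to the total error over all edges.

**Theorem 3.3.** *Assume Conditions 3.1–3.3, with $d\ge1$ and $d\ell^2\le cn$. Take $K=\lceil4\Lambda^4d\log(2\Lambda^2n)\rceil$. With probability at least $1-C/n$, the layered estimator satisfies*
$$\|\hat B-B_0\|_F^2\le Cph\Big(\sqrt{\frac{\ell}{n}}+\frac{d\ell^2}{n}\Big).$$

**Theorem 3.4.** *Let $\sigma=1$, $n\ge C$, $d\ge C\log^2n$ and $C\log^4n\le h\le p$. Suppose that $d^2\le n$ or $hd^2\le p$. For every estimator $\hat B$ there is a $B_0\in\mathcal B(d,h)$ such that, with probability at least $1/4$,*
$$\|\hat B-B_0\|_F^2\ge\frac{cp}{\ell^7}\min\Big\{1,\frac h{\sqrt n}+\frac{hd}n\Big\}.$$

**Remark 3.2.** The estimator $\hat B=0$ has squared error at most $Cp$. Theorems 3.3 and 3.4 therefore determine the minimax rate up to powers of $\ell$, in the range covered by Theorem 3.4. In that range the normalized error $\|\hat B-B_0\|_F^2/p$ becomes small at sample size $h^2+hd$, up to logarithmic factors. This allows $p\gg n$. The layered estimator does not need to know $h$.

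## 4. A discussion of the conditions

### 4.1. The omega-min condition

Condition 5.1 of van de Geer and Bühlmann (2013) requires the residual variances of every wrong order to differ from one by a fixed amount in mean square. A DAG with at least one edge has a true order in which the ends of some edge are consecutive. Exchanging them changes only two residual variances. With bounded variances, that condition therefore fails for large $p$. Theorem 3.1 dispenses with it. Theorem 3.4, with $h=p$, shows that $p\log n\ll n$ is then not sufficient for consistency in the normalized Frobenius norm, whatever the estimator.

### 4.2. The beta-min condition

One might hope that it suffices for a fixed proportion of the true edges to be strong. It does not. Take $h=p$ and $n\log^{14}n\le p^2$ in the first construction for Theorem 3.4. The chain then contains a fixed proportion of all edges, its weights are bounded away from zero, and its direction cannot be detected.

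### 4.3. The depth

For a single effect, restricting the depth to be polylogarithmic does not change the rate. For the Frobenius error, the depth enters as a factor. The example in Section 2.2.1 explains the difference. Shallow trees suffice to reverse one edge, and the same trees reverse every edge of a chain placed between them.

## 5. Conclusions

Equal error variances alone give uniformly consistent estimators of causal effects. In the worst case this takes about $p^2$ observations, even for sparse and shallow graphs. Guarantees for individual effects with $p\gg n$ must therefore rest on additional assumptions. Guarantees for the average error remain available when the graph is sparse, shallow and well conditioned. The lower bounds also apply to every larger model that contains the Gaussian one.

We have not determined the powers of the logarithms. The Frobenius rate when both $n<d^2$ and $p<hd^2$ also remains open.

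## 6. Proofs

### 6.1. A brief outline of the proofs

The estimators are invariant under a common rescaling of the variables, so we take $\sigma=1$. For the upper bounds we show that $F$ is small on the estimated initial segments and apply Lemma 6.1.

For the lower bounds we must hide the difference between the two matrices in (3). Reversing a weak directed path between a left leaf and a right leaf would cancel one term of this difference exactly. However, that path would have to run against the chain, and so it would close a cycle. We use instead many parallel paths, none of which is directed, and choose their orientations at random so as to imitate a directed path in all moments of low order.

### 6.2. A deterministic bound

For a given order, let $\tilde\epsilon_j$ be the residual of $X_j$ after projection, in the norm $\|\cdot\|$, on its predecessors. Put $\tilde\omega_j:=\|\tilde\epsilon_j\|$.

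**Lemma 6.1.** *For every $S$ we have $F(S)\ge0$ and*
$$\|(\Gamma_0)_{S^c,S}\|_F^2\le\|\Sigma_0\|_{\rm op}F(S). \tag{4}$$
*If $F(S)\le a$ for all initial segments $S$ of an order, then $\|\tilde\epsilon_j-\epsilon_j\|^2\le3ae^a$ for all $j$.*

*Proof.* Take an order with initial segment $S$. Let $\tilde B$ be its matrix of regression coefficients, and let $\tilde\Omega:={\rm diag}(\tilde\omega_j^2)$. The matrix
$$O:=\Gamma_0(I-\tilde B)\tilde\Omega^{-1/2}$$
has entries $\langle\epsilon_k,\tilde\epsilon_j\rangle/\tilde\omega_j$, so it is orthogonal. Every principal minor of $\Gamma_0$ equals one, and $\tilde B_{S^c,S}=0$. Therefore
$$\det O_{S,S}=\prod_{j\in S}\tilde\omega_j^{-1}=e^{-F(S)/2}.$$
The singular values $\rho_i$ of $O_{S,S}$ are at most one. It follows that $F(S)\ge0$, that $\|O_{S,S}^{-1}\|_{\rm op}\le e^{F(S)/2}$, and that
$$\|O_{S^c,S}\|_F^2=\|O_{S,S^c}\|_F^2=\sum_i(1-\rho_i^2)\le-\sum_i\log\rho_i^2=F(S).$$
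Since $(\Gamma_0)_{\cdot,S}=O_{\cdot,S}R$ for a matrix $R$ with $R^TR=(\Sigma_0)_{S,S}$, this gives (4).

Let $j$ be the node following $S$. The ratio of the determinants for $S\cup\{j\}$ and $S$ is
$$O_{j,j}-O_{j,S}O_{S,S}^{-1}O_{S,j}=1/\tilde\omega_j .$$
Moreover, $\tilde\omega_j^2=\exp[F(S\cup\{j\})-F(S)]\le e^a$. Hence $\langle\epsilon_j,\tilde\epsilon_j\rangle\ge1-ae^a$, and
$$\|\tilde\epsilon_j-\epsilon_j\|^2\le e^a-1+2ae^a\le3ae^a.\qquad\square$$

### 6.3. The sets $\mathcal T_k$

We use three events.

- On $\mathcal T_1$, we have $|\langle U,V\rangle_n-\langle U,V\rangle|\le\delta\|U\|\|V\|$ for all $U,V\in\{X_1,\dots,X_p,\epsilon_1,\dots,\epsilon_p\}$.
- On $\mathcal T_2$, we have ${\rm trace}\big((\Sigma_0)_{S,S}^{-1}(\Sigma_n)_{S,S}\big)\ge|S|-p\delta$ for all $S$.
- On $\mathcal T_3$, we have $|\langle U,V\rangle_n-\langle U,V\rangle|\le\delta\sqrt k\,\|U\|\|V\|$ whenever $k\delta^2\le1$ and $U,V$ lie in the span of the same $k$ columns of $X$.

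**Lemma 6.2.** *If $C_0$ is a sufficiently large universal constant and $\delta\le1$, then $\mathbb P(\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3)\ge1-3/n$.*

*Proof.* The singular values of a standard Gaussian $n\times k$ matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)]. Taking $x=C\sqrt{k\ell}$ and a union bound handles $\mathcal T_1$ and $\mathcal T_3$. The trace in $\mathcal T_2$ is distributed as $\chi^2_{n|S|}/n$. Use $\mathbb P(\chi^2_\nu\le\nu-2\sqrt{\nu x})\le e^{-x}$ [Laurent and Massart (2000)] with $x=p+\log n$, and sum over the $2^p$ sets. $\square$

### 6.4. Proof of Theorem 3.1

We work on $\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3$ and put $\tau:=\delta\sqrt p$. If $c$ is small, then $\tau\le1/2$ and $\tau^2\le\delta$.

For any order, let $\hat\epsilon_j$ be the least squares residual and $\hat\omega_j^2:=\|\hat\epsilon_j\|_n^2$. The difference $U:=\tilde\epsilon_j-\hat\epsilon_j$ lies in the span of the predecessors of $j$. Thus $\|U\|_n^2=\langle\tilde\epsilon_j,U\rangle_n\le\tau\tilde\omega_j\|U\|$, which gives
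$$\|\hat\epsilon_j-\tilde\epsilon_j\|\le2\tau\tilde\omega_j. \tag{5}$$

We claim that, for both estimators and each initial segment $S$ of the estimated order,
$$\log\det(\Sigma_n)_{S,S}=\sum_{j\in S}\log\hat\omega_j^2\le Cp\delta. \tag{6}$$

At each step of the top-down estimator, some remaining node has all its true parents among the nodes already chosen. Its residual variance is at most $\max_j\|\epsilon_j\|_n^2\le1+\delta$. The same bound then holds for the node that is selected, and (6) follows.

For the maximum likelihood estimator, let $\phi(x):=x-1-\log x$. Since $\sum_j\log\hat\omega_j^2=\log\det\Sigma_n$ for every order, the estimated order minimizes $\sum_j\phi(\hat\omega_j^2)$. For a true order, (5) gives $\hat\omega_j^2=\|\epsilon_j\|_n^2-O(\tau^2)=1+O(\delta)$. The minimum is therefore at most $Cp\delta^2$. Now (6) follows from $\log x\le\sqrt{2\phi(x)}$ and the Cauchy–Schwarz inequality.

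The eigenvalues of $(\Sigma_0)_{S,S}^{-1}(\Sigma_n)_{S,S}$ are within $\tau$ of one, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Hence (6) and $\mathcal T_2$ give
$$F(S)\le Cp\delta+p\delta+p\tau^2\le C\eta .$$
Lemma 6.1 and (5) yield $\|\hat\epsilon_j-\epsilon_j\|^2\le C\eta$, which is the first assertion. The second follows from $\beta_k^2\le(\Theta_0)_{k,k}\|X\beta\|^2$, valid for all $\beta$.

Finally, the $\hat\epsilon_k$ are orthogonal for $\langle\cdot,\cdot\rangle_n$, so that
$$\hat\gamma_{k,j}=\langle\hat\epsilon_k,X_j\rangle_n/\|\hat\epsilon_k\|_n^2,\qquad \gamma^0_{k,j}=\langle\epsilon_k,X_j\rangle .$$
The difference is at most $C(\sqrt\eta+\tau)\|X_j\|\le C\sqrt\eta\,\|X_j\|$. $\square$

### 6.5. Proof of Theorem 3.3

We again work on $\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3$. Since $d\ell^2\le cn$, all principal submatrices of $\Sigma_n$ of size at most $3K$ have their eigenvalues in $[1/(2\Lambda^2),2\Lambda^2]$. Also $|\hat\sigma^2-1|\le\delta$, because $\min_j\|X_j\|^2=1$.

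*The number of rounds.* Suppose that all parents of $j$ lie in $\hat S_{i-1}$. At any step of forward selection, let $a$ be the largest absolute empirical inner product of the residual with a parent. Adding all parents would lower the residual variance by at most $2\Lambda^2da^2$. The next step lowers it by at least $a^2/(2\Lambda^2)$. So, as in Das and Kempe (2011), each step multiplies any positive excess over $\|\epsilon_j\|_n^2$ by at most $1-1/(4\Lambda^4d)$. After $K$ steps the excess is at most $1/n$, and $j$ is accepted.

By Condition 3.3, all nodes are accepted within $h$ rounds. Each satisfies
$$\|X_j-X\hat\beta_j\|_n^2\le1+6\delta. \tag{7}$$

*A bound for $F(\hat S_i)$.* For a fixed set $S$ and a fixed DAG $B$ on $S$, consider the model with weights $B$ and unit error variances. Its log-likelihood ratio against the true law of $X_S$ is
$$\frac n2\Big[F(S)+{\rm trace}\big((\Sigma_0)_{S,S}^{-1}(\Sigma_n)_{S,S}\big)-\sum_{j\in S}\|X_j-X\beta_j\|_n^2\Big].$$
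Consider the pairs $(S,B)$ in which each column of $B$ has at most $K$ nonzero entries, all of them multiples of $1/(nK)$ bounded by $2\Lambda^2$. There are at most $e^{CpK\ell}$ such pairs. A likelihood ratio has mean one. By Markov's inequality, with probability at least $1-1/n$, all these log-likelihood ratios are at most $CpK\ell$.

The eigenvalue bounds give $\|\hat\beta_j\|_2\le2\Lambda^2$. Rounding $\hat\beta_j$ toward zero onto the grid changes the left side of (7) by at most $C/n$. The estimated parents of nodes in $\hat S_i$ lie in $\hat S_i$. So (7) and $\mathcal T_2$ give
$$F(\hat S_i)\le Cp(\delta+K\ell/n)\quad\text{for all } i. \tag{8}$$

*The Frobenius error.* Put $\Delta:=\hat B-B_0$. Expanding (7) gives
$$\frac{\|\Delta\|_F^2}{2\Lambda^2}\le\sum_j\|X\Delta_j\|_n^2\le7p\delta+2\sum_{k,j}\Delta_{k,j}\langle\epsilon_j,X_k\rangle_n .$$
On $\mathcal T_1$, replacing $\langle\epsilon_j,X_k\rangle_n$ by $\gamma^0_{j,k}$ changes the last sum by at most $\Lambda\delta\sqrt{2pK}\,\|\Delta\|_F$.

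By acyclicity, $\beta^0_{k,j}\gamma^0_{j,k}=0$ for all $j,k$. Hence $\Delta_{k,j}\gamma^0_{j,k}$ vanishes unless $k\in\hat S_i$ and $j\notin\hat S_i$ for some $i$. By (4),
$$\sum_{k,j}\Delta_{k,j}\gamma^0_{j,k}\le\Lambda\|\Delta\|_F\Big(\sum_{i\le h}F(\hat S_i)\Big)^{1/2}.$$
Inserting (8) and solving the quadratic inequality gives $\|\Delta\|_F^2\le Cph(\delta+K\ell/n)$. $\square$

### 6.6. Reversing the chain

#### 6.6.1. Imitating a directed path

Fix integers $r\ge3$ and $m\ge1$. A *bridge* between two nodes $u$ and $u'$ consists of $m$ paths joining them, disjoint except for their ends, each with $r^2+2$ edges.

The state of a path consists of a direction and a subset $D$ of its $r^2$ inner edges. The direction is *rightward*, from $u$ to $u'$, or *leftward*. All edges point in the chosen direction except those in $D$. The path is *broken* if $D\ne\emptyset$. A state of the bridge is *admissible* if all its paths are broken.

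Let $z$ be the vector of out-degrees within the bridge, indexed by all its nodes. Write $e_u$ and $e_{u'}$ for the unit vectors at the two ends.

**Lemma 6.3.** *In each of the following cases there are probability measures $\mu_\pm$ and signed measures $\tilde\mu_\pm$ on the admissible states, with $\|\mu_\pm-\tilde\mu_\pm\|_1\le\xi$, such that*
$$\int Q(z+te_u)\,d\tilde\mu_+=\int Q(z+te_{u'})\,d\tilde\mu_- \tag{9}$$
*for every polynomial $Q$ of degree less than $r$:*

*(a) $m=32r^2$, $t=1$ and $\xi=8\sqrt r\,e^{-r}$;*

*(b) $m=2r$, some $t=t(r)\in(0,1]$, and $\xi=0$.*

*Proof.* We first express an unbroken path as a signed mixture of broken ones. The use of interpolation at the squares is taken from the dual polynomial for the OR function; see Špalek (2008). For $1\le i\le r$, let
$$\alpha_i:=\prod_{j\le r,\,j\ne i}\frac{j^2}{j^2-i^2}=2(-1)^{i+1}\binom{2r}{r+i}\Big/\binom{2r}{r}.$$
Let $\nu$ be the signed measure that spreads mass $\alpha_i$ uniformly over the sets $D$ of size $i^2$. Its total variation norm $A$ satisfies $A\le4^r/\binom{2r}r\le2\sqrt r$.

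Let $f$ be a polynomial of degree less than $r$ in the indicator vector of $D$. Its average over the sets of a given size is a polynomial of degree less than $r$ in that size. Lagrange interpolation therefore gives
$$\int f\,d\nu=f(\emptyset). \tag{10}$$
For a fixed direction, the contribution of a path to $z$ is affine in this indicator vector. So (10) applies to $Q$, one path at a time.

(a) Let $\pi$ be the law of a path with uniform direction and with $D$ drawn independently from $|\nu|/A$. Define $\tilde\mu_+$ as the average, over $i\le m$, of the following product measures: path $i$ is leftward with $D$ weighted by $\nu$, and the other paths have law $\pi$. Define $\tilde\mu_-$ in the same way with path $i$ rightward.

By (10), we may treat path $i$ as unbroken on both sides of (9). The out-degrees of an unbroken leftward path, plus $e_u$, equal one at each of its nodes. The same holds for an unbroken rightward path plus $e_{u'}$. This proves (9).

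Under $\pi^{\otimes m}$, the density of $\tilde\mu_\pm$ is an average of $m$ i.i.d. variables with mean one and absolute value at most $2A\le4\sqrt r$. By Hoeffding's inequality it is negative with probability at most $e^{-m/(32r)}=e^{-r}$. The negative part of $\tilde\mu_\pm$ thus has mass at most $4\sqrt r\,e^{-r}$. Let $\mu_\pm$ be the normalized positive part.

(b) Put $e:=e_{u'}-e_u$. Suppose that $Q$ has degree less than $r$ and that $Q(z)=0$ in all admissible states. We show that then $Q(z+te)=0$ in all states, for every $t$.

Applying (10) path by path shows that $Q(z)=0$ in all states, admissible or not. Reversing an unbroken path changes $z$ by $\pm e$. So in a state with at least $r$ unbroken paths, the polynomial $t\mapsto Q(z+te)$ has $r+1$ roots and vanishes identically.

For fixed $t$, the function $Q(z+te)$ is a sum of terms that each depend on fewer than $r$ paths. By inclusion–exclusion, it is determined by its values at the states that differ in fewer than $r$ paths from a fixed state with no broken path. These values are zero because $m=2r$. Hence the function vanishes everywhere.

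Let $\mu_-$ be uniform on the admissible states, and let $\mathcal V\subset L_2(\mu_-)$ consist of the functions $Q(z)$ with $Q$ of degree less than $r$. We have shown that
$$Q(z)\mapsto\int Q(z+te)\,d\mu_-$$
is a well-defined linear functional on $\mathcal V$. Its representer $f_t\in\mathcal V$ is continuous in $t$ and has mean one, and $f_0=1$. For small $t>0$ it is therefore positive. Take $d\mu_+=f_t\,d\mu_-$ and $\tilde\mu_\pm=\mu_\pm$. $\square$

#### 6.6.2. From moments to total variation

**Lemma 6.4.** *Let $n\ge4$, let $\Theta$ have its eigenvalues in $[1/2,2]$, and let $\Delta$ be symmetric with $2\sqrt n\|\Delta\|_F\le\kappa\le1/2$. Let $f_\Delta$ be the density of $n$ observations from $\mathcal N(0,(\Theta+\Delta)^{-1})$, and let $T_\Delta$ be its Taylor polynomial of degree $r-1$ in $\Delta$. Then $\|f_\Delta-T_\Delta\|_1\le6\kappa^r$.*

*Proof.* The eigenvalues $\lambda_i$ of $\Theta^{-1}\Delta$ satisfy $n\sum_i\lambda_i^2\le\kappa^2$. The formula for $f_{\zeta\Delta}$ extends analytically to complex $\zeta$ with $|\zeta|\le1/\kappa$, since $|\zeta\lambda_i|\le1/2$ there. Gaussian integration gives
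$$\|f_{\zeta\Delta}\|_1=\prod_i\Big(1+\frac{(\lambda_i\,{\rm Im}\,\zeta)^2}{(1+\lambda_i\,{\rm Re}\,\zeta)^2}\Big)^{n/4}\le e .$$
By Cauchy's formula, the coefficient of $\zeta^k$ has $L_1$-norm at most $e\kappa^k$. Sum over $k\ge r$. $\square$

#### 6.6.3. The two priors

**Lemma 6.5.** *Take $r,m,t,\xi$ from Lemma 6.3. Let $w>0$, and take the core of Section 2.2.1 with $\theta=tw$. Put $\kappa:=C_1w\sqrt{nm(m+r^2)}$, with $C_1$ a large universal constant. Suppose that $qw\le c$, $mw\le c$ and $\kappa\le1/2$.*

*Then there are two priors on DAGs with at most $g+Cqmr^2$ nodes. These DAGs satisfy Condition 3.1, have in-degree at most $Cm$, and have depth at most $g+C(mr^2+\log q)$. The chain is directed from left to right under the first prior and from right to left under the second, and all directed paths between chain nodes stay within the chain. With unit error variances, the marginal laws of the data are at total variation distance at most*
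$$Cq(\xi+\kappa^r)+C\kappa\sqrt{qmw}. \tag{11}$$

*Proof.* Join each left leaf $u$ to its mirror image $u'$ by a bridge with new inner nodes, giving each edge weight $\sqrt w$. For the first prior, use $B^+$ on the core and draw the states of the bridges independently from $\mu_+$. For the second, use $B^-$ and $\mu_-$. We complete the construction for the first prior. The second is treated by reflection.

*Acyclicity.* Order the nodes in five groups:

1. in each leftward path, the inner nodes between $u$ and the nearest edge of $D$;
2. the core without its right leaves;
3. the inner nodes of the rightward paths;
4. the right leaves;
5. the remaining inner nodes of the leftward paths.

Group 1 is well defined because every path is broken. No edge points to an earlier group, and each group is acyclic. So the groups can be refined to a total order compatible with all edges.

*Cancelling the terms from common children.* Let $W$ be the weight matrix of the bridge edges, and let $\mathbf z$ collect the out-degree vectors of all bridges. By (3),
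$$(I-B^+-W)(I-B^+-W)^T=\Theta_*+w\,{\rm diag}(\mathbf z)+twI_{\rm left}+G.$$
Here $\Theta_*:=(\Theta_c\oplus I)-W-W^T$ depends neither on the states nor on the prior, and
$$G:=B^+W^T+W(B^+)^T+WW^T-w\,{\rm diag}(\mathbf z).$$

The symmetric matrix $G$ has zero diagonal. Its nonzero entries belong to pairs of nodes with a common child, where at least one of the two edges is a bridge edge. Such a child is a leaf or an inner node of a bridge. We call these nodes *light*. All edges into light nodes have weight $O(\sqrt w)$. Thus $G$ has entries of size $O(w)$, with $O(m)$ nonzero entries in each row and $O(qm(m+r^2))$ in total.

Define $N_{k,j}:=G_{k,j}$ if $k$ precedes $j$, and $N_{k,j}:=0$ otherwise. Our DAG is
$$B:=B^++W+N .$$
It is compatible with the order above. Since $N+N^T=G$,
$$(I-B)(I-B)^T=\Theta_*+w\,{\rm diag}(\mathbf z)+twI_{\rm left}+R, \tag{12}$$
where $R:=N(B^++W)^T+(B^++W)N^T+NN^T$.

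The only pairs in $G$ that involve a node which is not light consist of a core node in group 2 and a bridge node in group 3. Hence all edges of $N$ point into light nodes. The edges of $B^++W$ into light nodes form a graph of bounded degree together with disjoint stars of at most $m$ edges. The corresponding columns therefore have operator norm at most $C\sqrt{mw}$. Also $\|N\|_{\rm op}\le Cmw$. It follows that
$$n\|R\|_F^2\le Cn\,mw\,\|N\|_F^2\le C\kappa^2qmw. \tag{13}$$

*Properties of the DAG.* We have $\|B\|_{\rm op}\le C(\sqrt{qw}+\sqrt{mw})$, which gives Condition 3.1 for small $c$. The bounds on the in-degree and on the number of nodes follow from the construction.

A directed path meets at most one bridge in group 1. In groups 3–5 it meets at most two, since edges there connect different bridges only when their right leaves are siblings. This gives the bound on the depth. No new edge joins two nodes of group 2, so directed paths between chain nodes stay within the chain.

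*Comparing the priors.* For small $c$, all precision matrices below have their eigenvalues in $[1/2,2]$. For two such matrices, the Kullback–Leibler divergence between the samples is at most $Cn$ times their squared Frobenius distance. By (13) and Pinsker's inequality, dropping $R$ from (12) changes each marginal law by at most $C\kappa\sqrt{qmw}$ in total variation.

After this, the precision matrix is $\Theta_*$ plus one diagonal term for each bridge. Under the first prior this term is $w\,{\rm diag}(z+te_u)$, with the state drawn from $\mu_+$. Under the second it is $w\,{\rm diag}(z+te_{u'})$, with the state drawn from $\mu_-$. Each term has Frobenius norm at most $\kappa/(2\sqrt n)$ if $C_1$ is large.

We exchange these terms one bridge at a time, conditionally on the others. Replace $\mu_\pm$ by $\tilde\mu_\pm$, and replace the density by its Taylor polynomial from Lemma 6.4. By (9), the two resulting mixtures coincide. One exchange therefore costs at most $2\xi+12(1+\xi)\kappa^r$ in $L_1$. Summing over the $q$ bridges gives (11). $\square$

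### 6.7. Collecting the results

*Proof of Theorem 3.2.* Apply Lemma 6.5 with $g=2$. Label the chain nodes $1$ and $2$, and add isolated nodes to reach $p$ nodes.

For (a), use Lemma 6.3(a) with
$$r=\lceil2\log n\rceil,\qquad w=n^{-1/2}r^{-3}.$$
Let $q$ be the largest power of two not exceeding $c\min\{p/r^4,1/w\}$. Then $\kappa\le C/r$ and $q\le\sqrt n\,r^3$, so the first term of (11) tends to zero as $n\to\infty$. The second is at most $C\sqrt{qw}$, which is less than $1/20$ for small $c$. Finally,
$$b^2\ge qw/2\ge c\min\{1,\,p/(\sqrt n\,r^7)\}.$$

For (b), fix an integer $r\ge\max\{3,1/\varepsilon\}$ and use Lemma 6.3(b) with $w=n^{-1/2-1/r}$. Let $q$ be the largest power of two not exceeding $c\min\{p,1/w\}$. Now $\kappa\le Cn^{-1/r}$ and $q\le n^{5/6}$, so both terms of (11) tend to zero. The bound $b^2\ge qtw/2$ completes the proof. $\square$

*Proof of Theorem 3.4.* We give two constructions. Each consists of blocks that contain a chain of $g$ nodes with weight $b$. The directions of the chains are independent and uniform, and the chains together contain a fixed proportion of the $p$ nodes. For each block, the laws of the data given its two directions will be at total variation distance at most $1/10$.

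Given $\hat B$, guess for each chain the direction whose weight matrix is closer to the corresponding submatrix of $\hat B$. Each guess is wrong with probability at least $0.45$. With probability at least $1/3$, therefore, at least one tenth of the guesses are wrong. Each wrong guess contributes at least $(g-1)b^2/2$ to the squared error. Thus
$$\|\hat B-B_0\|_F^2\ge cpb^2\quad\text{with probability at least }1/3. \tag{14}$$

*The term $h/\sqrt n$.* Take $\lfloor p/h\rfloor$ independent blocks from Lemma 6.5, with $g=\lfloor h/2\rfloor$. Choose the other parameters as for Theorem 3.2(a), with $h$ in place of $p$. Each block has at most $h$ nodes, so the DAG lies in $\mathcal B(d,h)$. Moreover, $b^2\ge c\min\{1,h/\sqrt n\}/\ell^7$. This proves the theorem when $d^2\le n$.

*The term $hd/n$.* Suppose that $hd^2\le p$. We hide the extra variance of the leaves in undetectable regression coefficients. This device is familiar from sparse regression with unknown variance [Ingster, Tsybakov and Verzelen (2010)].

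Let $q$ be the largest power of two not exceeding $h/16$. Put
$$g:=2q,\qquad a^2:=\frac c{\ell^2}\min\Big\{\frac1n,\frac1{qd}\Big\},\qquad v_0=\frac1{1-\theta}:=1+da^2 .$$
Take $\lfloor p/(12q)\rfloor$ copies of the core. Add a common pool of nodes without parents, consisting of $d$ groups of size $M:=\lfloor p/(2d)\rfloor$. In a block with core $B^+$, give each left leaf one parent from each group, chosen uniformly and independently, with weight $\pm a$ and an independent random sign. In a block with core $B^-$, do the same for the right leaves. All error variances equal one, and Conditions 3.2 and 3.3 hold.

The new weights form a sum of independent centered matrices of norm $a$. Its two matrix variances have norm at most $da^2$. The matrix Bernstein inequality [Tropp (2012), Theorem 1.6] bounds its operator norm by $Ca(\sqrt{d\ell}+\ell)\le C\sqrt c$, with probability at least $1-1/n$. On that event Condition 3.1 holds.

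The blocks are independent given the pool, so it suffices to consider the pool and one block. We compare both directions with the reference law under which the core has law $P_c$ and is independent of the pool. For $B^+$, only the conditional law of the left leaves given the pool differs from the reference law. These leaves are conditionally independent under both laws. The Kullback–Leibler divergence is therefore at most $q\chi^2$, where $\chi^2$ is the chi-squared divergence for the pool and one leaf.

Let $\beta,\beta'$ be independent draws of the coefficient vector of that leaf, and put $x:=\beta^T\beta'/v_0$. Gaussian integration gives $1+\chi^2=\mathbb E(1-x)^{-n}$. The variable $x$ is symmetric and $|x|\le1/2$. By Taylor's formula,
$$(1-x)^{-n}\le1+nx+C\,(\cosh(3nx)-1).$$
Consequently,
$$\chi^2\le C\Big[\Big(1+\frac{\cosh(3na^2)-1}{M}\Big)^d-1\Big]\le C(na^2)^2\frac dM .$$
Since $qd/M\le4qd^2/p\le1$, we obtain $q\chi^2\le Cc^2$. The same bound holds for $B^-$. For small $c$, Pinsker's inequality shows that the two directions are at total variation distance at most $1/10$.

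Here $b^2\ge q\theta/2\ge c\min\{1,hd/n\}/\ell^2$. We apply (14) and subtract the probability $1/n$ that Condition 3.1 fails. Taking the larger of the two lower bounds proves the theorem. $\square$
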